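# The exact price of model rejection under dominance

Claude

*Autonomous unpublished manuscript*

**Abstract** A model learned from $N$ observations can often be reconstructed from a few dominant ones. If $c$ observations always suffice, the average risk of the model is at most $c/(N+1)$. Campi showed that this guarantee can fail for a learner who uses a more complex procedure and rejects the model whenever more than $c$ observations are needed. This article determines the worst-case loss exactly, for every threshold $c<N$ and every population size, over all procedures that optimize a criterion and break ties in a fixed order. The dominant observations need not be unique. In the large-population limit the loss is at most $2^{-c-1}/(N+1)$; for fixed $c$ and large $N$, it is within a factor $e$ of $1/((c+2)!\,(N+1))$. The proof compares a learning procedure with a player who draws from an urn and chooses when to stop. The same comparison gives the exact cost of replacing maximal complexity by average complexity. Finally, for infinitely many $c$, we construct consistent rules that optimize no criterion and whose loss, for large samples and populations, exceeds $2^{-c}/(3(N+1))$.

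**Keywords** Inductive methods · Dominance · Model rejection · Degeneracy · Optimal stopping

## 1 Introduction

Simplicity can enter an inductive inquiry at two moments. One may commit in advance to a method that only produces simple models. One may also use a flexible method and keep its output only if it happens to be simple. It is natural to ask whether the two attitudes deserve the same trust.

Campi (2023) made this question precise. A procedure selects the best model that covers a sample of $N$ members of a finite population. Its complexity for that sample is the least number of observations from which it returns the same model. If the complexity never exceeds $c$, the reliability is at least $1-c/(N+1)$, a discrete form of a result of Calafiore and Campi (2005). A four-member population shows that this bound can fail when models of complexity above $c$ are merely rejected. Campi interprets the shortfall as the price of having asked a complex question. His Proposition 2 bounds it, for large populations, fixed $c\ge1$ and large $N$, by about $c\ln N/N$.

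We address three questions:

- what is the largest possible price?
- how much is lost if no model is rejected, but the procedure is credited with its average complexity?
- does the price depend on the fact that the procedure optimizes a criterion?

Previous work has concentrated on confidence bounds at the observed complexity, see Campi and Garatti (2018, 2023), Hanneke and Kontorovich (2021) and Garatti and Campi (2026). The closest result is Theorem 1 of Calafiore (2026). For independent observations, and for a class of rules that includes the procedures studied here, it gives

$$\mathbb P\{\text{complexity}\le c,\ \text{risk}>\varepsilon\}\le\sum_{i=0}^{c}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.\tag{1}$$

That work also treats finite populations and risk levels that increase with the complexity. Integrating (1) over $\varepsilon$ bounds the price by $1/(N+1)$, the cost of one more dominant observation.

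Although (1) is sharp for each $\varepsilon$, we show that this additional observation almost entirely disappears from the average risk. Proposition 3 gives the exact price together with a procedure that attains it. For a large population, $N=1000$ and $c=10$, the price is about one billionth of $1/(N+1)$. Proposition 5 answers the second question: the worst loss is the value of a version of the urn game of Shepp (1969). Proposition 6 answers the third in the affirmative.

The main obstacle is *degeneracy*, that is, the presence of several irreducible sets of dominant observations in one sample. Calafiore (2026) shows that degeneracy can worsen the tail of the risk, so it cannot be assumed away. Our main tool, Proposition 1, extends each sample's complexity and risk by a random urn path, and controls the extended path whether or not the sample is degenerate.

The article is organized as follows. Sect. 2 introduces the setup and the comparison with an urn. Sect. 3 determines the two prices. Sect. 4 discusses independent observations and rules that do not optimize. All derivations are in Sect. 5.

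## 2 Procedures and urns

### 2.1 Complexity and reliability

The population is $[Q]=\{1,\dots,Q\}$. A sample is a subset with $N$ members, where $1\le N<Q$, and $D=Q-N$ is the number of unseen members. We identify a model with the set of members it covers. Different members may have equal attributes.

**Definition 1** (*procedure*) A procedure $P$ is given by a class of models with a strict total order of preference. For every $S\subseteq[Q]$, including the empty set, $P(S)$ is the best model containing $S$, which is assumed to exist. ∗

This is Procedure P of Campi (2023), with the convention that ties in the criterion are broken in a fixed order. It includes smallest rectangles, Tchebyshev layers and convex hulls.

**Definition 2** (*complexity and reliability*) Let $k(S)$ be the least size of a set $B\subseteq S$ with $P(B)=P(S)$, and let $v(S)$ be the number of members outside $P(S)$. The risk of the model is $v(S)/D$. Writing $\operatorname{avg}$ for the average over all samples, the reliability of $P$, and its reliability when models with $k(S)>c$ are rejected, are

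$$R(P)=1-\operatorname{avg}\frac{v(S)}D,\qquad R_c(P)=1-\operatorname{avg}\Big[\frac{v(S)}D\,1(k(S)\le c)\Big].\qquad\ast$$

These are Campi's definitions; his symbol for $k(S)$ is $c(P,S)$. Below, $\max_P$ ranges over all procedures on a population of size $Q$.

### 2.2 Comparison with an urn

An urn holds $N$ black and $D$ white balls, which are drawn at random without replacement. Its *state* is the pair $(k,v)$ of black and white balls removed so far. We write $X_0,X_1,\dots$ for the successive states and $\mathbb E_x$ for expectation when $X_0=x$. The subscript is omitted when $x=(0,0)$.

A function of the state is *monotone* if it is nonincreasing in $k$ and nondecreasing in $v$. A set of states is monotone if its indicator is.

Each sample determines a state $(k(S),v(S))$. The next proposition compares an urn started from this state with a full urn.

**Proposition 1** *Let $\psi$ be monotone and let $u(x)=\mathbb E_x\max_{t\ge0}\psi(X_t)$. Every procedure satisfies*

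$$\operatorname{avg}\,u(k(S),v(S))\le u(0,0).\qquad\ast$$

Replacing $u$ by the smaller function $\psi$ on the left gives a bound of the type established by Calafiore (2026). The exact results of this article depend on having $u$ on both sides.

A *stopping rule* $\tau$ uses the colors seen so far to decide when to stop drawing. It may stop at once, and it must stop when the urn is empty. Given a real payoff $f$ on the states and a number $m$, put

$$u_m(x)=\max_\tau\mathbb E_x\max\{f(X_\tau),m\},\qquad U_m=\{x:u_m(x)=f(x)\}.$$

Thus $U_m$ is the set where collecting $f$ is optimal for a player who may also retire with the amount $m$.

**Proposition 2**

*(i) For every stopping rule $\tau$ there is a procedure such that, for a uniformly chosen sample, $(k(S),v(S))$ is distributed as $X_\tau$.*

*(ii) If $U_m$ is monotone for every $m$, then*

$$\max_P\operatorname{avg}f(k(S),v(S))=\max_\tau\mathbb Ef(X_\tau).\tag{2}$$

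*(iii) The hypothesis of (ii) holds for $f(k,v)=av-bk$ with $a,b\ge0$.* ∗

Some hypothesis is needed in (ii). Degenerate procedures can outperform every stopping rule, even for a monotone payoff. The following example adapts the square configuration of Matoušek and Škovroň (2007).

**Example 1** Let $Q=5$ and $N=3$. From best to worst, the models are

$$\{1,3,5\},\quad\{1,4,5\},\quad\{2,3,5\},\quad\{2,4,5\},\quad[5].$$

The first four are generated by $\emptyset,\{4\},\{2\},\{2,4\}$. Each corresponds to one sample, with $v=2$. The other six samples contain $\{1,2\}$ or $\{3,4\}$, and either pair generates $[5]$. Hence $f=1(v=2)-10\cdot1(k=3)$ has average $4/10$.

A stopping rule that can draw the third black ball does so with probability at least $1/10$, and earns at most $0$. Any other rule stops by the second black ball, and reaches $v=2$ with probability at most $3/10$. So (2) fails. ∗

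## 3 The price of a complex question

### 3.1 Reliability with model rejection

Fix $0\le c<N$. The worst-case price of rejection is

$$\Pi(Q,N,c)=\max_P\Big[1-\frac c{N+1}-R_c(P)\Big].$$

Put $n=N-c+1$. Let $J$ be the number of white balls drawn before the $(c+1)$-th black ball, so that

$$\mathbb P\{J=j\}=\binom{c+j}{c}\binom{Q-c-j-1}{N-c-1}\Big/\binom QN,\qquad j=0,\dots,D.$$

**Proposition 3** *For all $0\le c<N<Q$,*

$$\Pi(Q,N,c)=\frac1{N-c}\,\mathbb E\Big(1-\frac{nJ}D\Big)_+.\tag{3}$$

*More generally, let a rejection cost $\rho\in[0,1]$, and put $y(j)=(nj/D-1)/(N-c)$. Then*

$$\max_P\operatorname{avg}\Big[\frac{v(S)}D1(k(S)\le c)+\rho\,1(k(S)>c)\Big]=\mathbb E\max\{y(J),\rho\}.\tag{4}$$

*Each maximum is attained by a procedure whose complexity never exceeds $c+1$.* ∗

The full price is therefore already incurred by a question only one unit more complex than the answers one accepts.

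**Example 2** (*a worst procedure*) Go through the population in a fixed order, striking out the members that are not in the sample. Stop as soon as $c$ sampled members have been passed and at least $\lceil D/n\rceil$ members have been struck out. If a $(c+1)$-th sampled member is met earlier, stop there. The model consists of all members not struck out, and it is rejected exactly in the second case. This procedure attains (3). ∗

The next proposition evaluates the formula.

**Proposition 4** *Let $0\le c<N$.*

*(i) For every $Q>N$ we have $\Pi(Q,N,c)\le1/(N+1)$, with equality for $Q=N+1$. If $Q\le2N-c+1$, then*

$$\Pi(Q,N,c)=\frac1{N+1}\binom{N+1}{c+1}\Big/\binom Q{c+1}.$$

*(ii) The limit $\Pi_\infty(N,c)=\lim_{Q\to\infty}\Pi(Q,N,c)$ exists. With $\Lambda=\prod_{i=1}^c(1+i/n)$,*

$$(N+1)\Pi_\infty(N,c)=\frac\Lambda{c!}\int_0^1(1-z)z^c\Big(1-\frac zn\Big)^{n-2}dz,\tag{5}$$

*and*

$$\frac\Lambda{e\,(c+2)!}\le(N+1)\Pi_\infty(N,c)\le\frac\Lambda{(c+2)!}\le2^{-c-1}.\tag{6}$$

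*The last two inequalities are equalities for $N=c+1$.*

*(iii) As $N\to\infty$ with $c$ fixed, (5) tends to*

$$\gamma_c=\frac1{c!}\int_0^1(1-z)z^ce^{-z}dz,$$

*and $\gamma_c\sim1/(e\,(c+2)!)$ as $c\to\infty$.* ∗

**Example 3** For $Q=4$, $N=2$ and $c=1$, part (i) gives $\Pi=1/6$. This is the shortfall $2/3-1/2$ in Example 4 of Campi (2023), which is thus a worst case for its size.

For a large population and $N=1000$, the table compares upper bounds on $(N+1)(1-R_c(P))$ with the true maximum. Values are rounded.

| $c$ | Campi (2023), Proposition 2 | Integral of (1) | Exact maximum |
|---|---|---|---|
| 1 | 7.89 | 2 | 1.104 |
| 4 | 25.25 | 5 | 4.0007 |
| 10 | 54.03 | 11 | 10.000000001 |

∗

### 3.2 Reliability from average complexity

Suppose now that every model is used and is assigned the nominal risk $k(S)/(N+1)$. The largest amount by which this can understate the average risk is

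$$\Delta(Q,N)=\max_P\Big[1-\frac{\operatorname{avg}k(S)}{N+1}-R(P)\Big].$$

**Proposition 5** *For all $1\le N<Q$, $\Delta(Q,N)$ is the optimal expected gain of a player who draws from the urn, receives $1/D$ for each white ball, pays $1/(N+1)$ for each black ball, and stops at will. As $N$ and $D$ both tend to infinity,*

$$\frac{\Delta(Q,N)}{\sqrt{1/N+1/D}}\longrightarrow(1-\alpha^2)\sqrt{\pi/2}\approx0.369,$$

*where $\alpha\approx0.83992$ is the positive root of $\alpha=(1-\alpha^2)\int_0^\infty e^{\alpha\lambda-\lambda^2/2}d\lambda$.* ∗

For comparison, integrating the sharp Kolmogorov–Smirnov tail bound of Calafiore (2026, equation (15)) gives the constant $\sqrt{\pi/8}\approx0.627$ for large populations. That is the gain of a player who knows the order of the balls in advance.

The two uses of the observed complexity have very different prices. Comparing it with a threshold fixed beforehand costs at most one observation, and much less in a large population. Substituting it for the threshold can cost on the order of $\sqrt N$ observations.

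## 4 Discussion

### 4.1 Interpretation for independent observations

Let $x_1,x_2,\dots$ be independent with a common distribution. Suppose that a measurable procedure selects, in a fixed order, the best model containing any finite set of observations. Regard $x_1,\dots,x_Q$ as a population, apply Proposition 3, take expectations and let $Q\to\infty$. By exchangeability, for $S=\{x_1,\dots,x_N\}$ and $c<N$,

$$\mathbb P\{k(S)\le c,\ x_{N+1}\notin P(S)\}\le\frac c{N+1}+\Pi_\infty(N,c)\le\frac{c+2^{-c-1}}{N+1}.$$

Atoms and degeneracy are allowed. As in the definition of $R_c$, this is the joint probability of accepting a model and seeing it fail.

For $c=0$, a model is conjectured in advance and kept until refuted, which is Campi's reading of Popper. Formula (5) then gives the elementary value $\max_p p(1-p)^N$. Proposition 3 extends this exact value to conjectures that may be tuned on $c$ of the observations that test them.

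### 4.2 Rules that do not optimize

Call a map $P$ from subsets to models a *consistent rule* if $S\subseteq P(S)$, and if $P(S')=P(S)$ whenever $S\subseteq S'\subseteq P(S)$. Definition 2 applies unchanged. Every procedure is consistent, and Campi's proof of the bound $1-c/(N+1)$ uses only consistency.

A consistent rule can, however, have cyclic preferences, as in the cyclic violator spaces of Gärtner et al. (2008). Calafiore (2026, Proposition 2) shows that cycles can invalidate (1). They also destroy the factorial decay of the price.

**Proposition 6** *Let $c=(3^r-1)/2$ for an integer $r\ge1$. There are consistent rules $P_{Q,N}$ such that*

$$\lim_{N\to\infty}\lim_{Q\to\infty}(N+1)\Big[1-\frac c{N+1}-R_c(P_{Q,N})\Big]>\frac{2^{-c}}3.\qquad\ast$$

For $c=13$ this exceeds $4\cdot10^{-5}$, whereas $\gamma_{13}<10^{-12}$. We do not determine the exact price for consistent rules.

## 5 Derivation of the results

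### 5.1 Symbols and a counting lemma

We write $z_+=\max\{z,0\}$, $1(\cdot)$ for an indicator, and $S\triangle S'$ for a symmetric difference. For a set $U$ of states, $h_U(x)$ is the probability that the urn started at $x$ visits $U$, the initial state included.

The following lemma is a flexible form of the finite-population tail bound (compare Calafiore 2026, Theorem A.1). Its proof is a version of the rank argument of Kalai (1984), see also Alon and Kalai (1985). The new step is its use in Sect. 5.2.

**Lemma 1** *Let $U$ be monotone and let $\mathcal F$ be a totally ordered family of samples. Suppose that each $S\in\mathcal F$ has sets $A(S)\subseteq S$ and $Z(S)\subseteq[Q]\setminus S$ with $(|A(S)|,|Z(S)|)\in U$, and that*

$$S'\text{ precedes }S\ \text{ and }\ A(S)\subseteq S'\quad\Longrightarrow\quad S'\cap Z(S)=\emptyset.\tag{7}$$

*Then $|\mathcal F|\le\binom QNh_U(0,0)$.*

*Proof* Describe a complete drawing by the $N$-set $T\subseteq[Q]$ of times at which black appears. Let $\mathcal T$ be the family of drawings that visit $U$. We must show that $|\mathcal F|\le|\mathcal T|$.

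Define $a_1,\dots,a_Q\in\mathbb R^Q$ by $a_t(i)=1/(t+i)$. These vectors form a Cauchy matrix, all of whose square submatrices are nonsingular. For real coefficients $w_S$, consider the alternating multilinear form

$$\omega(z_1,\dots,z_N)=\sum_{S\in\mathcal F}w_S\det\big(z_i(l)\big)_{1\le i\le N,\ l\in S}.$$

If $|\mathcal F|>|\mathcal T|$, we can choose the coefficients, not all zero, so that $\omega((a_t)_{t\in T})=0$ for all $T\in\mathcal T$. Let $S^*$ be the last sample with a nonzero coefficient. Write $A=A(S^*)$, $Z=Z(S^*)$, $p=|A|$ and $q=|Z|$, and put

$$Y=[Q]\setminus(A\cup Z),\qquad L=\operatorname{span}\{a_t:t>p+q\}.$$

If $T$ has at least $N-p$ elements beyond $p+q$, its state after $p+q$ draws is $(p-i,q+i)$ for some $i\ge0$. This state is in $U$, so $T\in\mathcal T$. Expanding in the basis $(a_t)$, we conclude that $\omega$ vanishes whenever $N-p$ of its arguments lie in $L$.

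Restriction to the coordinates in $Y$ is a bijection from $L$ to $\mathbb R^Y$. For $i\in A$, let $z_i$ be the unit vector $e_i$. For $i\in S^*\setminus A$, let $z_i\in L$ agree with $e_i$ on $Y$. Then $\omega((z_i)_{i\in S^*})=0$.

Now evaluate the determinant attached to a sample $S$ with $w_S\ne0$. If $A\not\subseteq S$, it has a zero row. If $A\subseteq S$, then $S\setminus A\subseteq Y$, either by (7) or because $S=S^*$. Expansion along the rows in $A$ leaves, up to sign,

$$\det\big(1(i=l)\big)_{i\in S^*\setminus A,\ l\in S\setminus A},$$

which is $1$ for $S=S^*$ and $0$ otherwise. Thus $0=\pm w_{S^*}$, a contradiction. □

### 5.2 Derivation of Proposition 1

If $m_0<\dots<m_r$ are the values of $\psi$, then

$$u=m_0+\sum_{i=1}^r(m_i-m_{i-1})\,h_{\{\psi\ge m_i\}}.$$

It is therefore enough to prove, for each monotone set $U$, that

$$\operatorname{avg}h_U(k(S),v(S))\le h_U(0,0).\tag{8}$$

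For each sample, fix $B(S)\subseteq S$ with $|B(S)|=k(S)$ and $P(B(S))=P(S)$. These choices need not be compatible with one another.

Let $\sigma$ be an ordering of the population. Inspect the members of $P(S)\setminus B(S)$ in this order, calling a member black if it is in $S$ and white otherwise. There are $N-k(S)$ black members and $D-v(S)$ white ones. The inspection thus defines an urn path starting at $(k(S),v(S))$.

Let $\mathcal F_\sigma$ be the family of samples whose path visits $U$. If $\sigma$ is uniformly random, then $S\in\mathcal F_\sigma$ with probability $h_U(k(S),v(S))$. So (8) follows by averaging over $\sigma$, once we show that Lemma 1 applies to each $\mathcal F_\sigma$.

For $S\in\mathcal F_\sigma$, let $I(S)$ be the set of members inspected up to the first visit to $U$, and put

$$A(S)=B(S)\cup(I(S)\cap S),\qquad Z(S)=([Q]\setminus P(S))\cup(I(S)\setminus S).$$

The pair $(|A(S)|,|Z(S)|)$ is the state at that visit, and so it lies in $U$.

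Let $S'$ precede $S$ if $P(S')$ is better than $P(S)$. If the two models coincide, let $S'$ precede $S$ when the $\sigma$-first member of $S\triangle S'$ belongs to $S$. This is a lexicographic total order.

To check (7), suppose that $S'$ precedes $S$ and contains $A(S)$. The model $P(S')$ contains $B(S)$, and the best model containing $B(S)$ is $P(S)$. Hence $P(S')=P(S)$. It follows that $S'\subseteq P(S)$ and that $S\triangle S'\subseteq P(S)\setminus B(S)$.

The first member of $S\triangle S'$ lies in $S\setminus S'$. It is not in $I(S)$, because $I(S)\cap S\subseteq S'$. Since $I(S)$ is an initial segment of $P(S)\setminus B(S)$, it contains no member of $S\triangle S'$. Hence $S'$ also avoids $I(S)\setminus S$, and (7) holds. □

### 5.3 Derivation of Proposition 2

**(i)** Encode subsets of $[Q]$ and drawings as binary words, with 1 standing for "sampled" and for "black". Take the words at which $\tau$ stops, and add all words of length $Q$ that have none of them as a prefix. Every subset then has exactly one prefix in the resulting set $\mathcal W$.

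For $w\in\mathcal W$, let $M_w$ contain all members except the positions where $w$ has a 0. Distinct words give distinct models, since neither is a prefix of the other. Order the models lexicographically, with 0 better than 1.

If $w$ is the prefix of $S$, then $S\subseteq M_w$. Any better word has a 0 at a position where $w$ has a 1, so its model does not contain $S$. Thus $P(S)=M_w$. A subset of $S$ generates this model exactly when it contains all positions where $w$ has a 1. Therefore $k(S)$ and $v(S)$ are the numbers of ones and zeros in $w$.

**(ii)** Part (i) gives "$\ge$" in (2). For the converse we use the retirement device of Whittle (1980); for related representations by running maxima, see El Karoui and Föllmer (2005).

A strategy consists of a stopping rule and a choice, on stopping, between $f$ and $m$. Its expected payoff is affine in $m$, with slope equal to the probability of retiring. There are finitely many strategies, so $m\mapsto u_m(x)$ is convex and piecewise linear.

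Since $u_m\ge m$, we have $u_m(x)=\max\{f(x),\mathbb E_xu_m(X_1)\}$ whenever the urn is not empty. It is thus optimal to collect $f$ on first entering $U_m$, and to retire at the end if $U_m$ is never entered. Except at finitely many $m$, the slope of $u_m(x)$ is therefore $1-h_{U_m}(x)$.

Put $m_-=\min f$ and $m_+=\max f$. Since $u_{m_+}\equiv m_+$, integration gives

$$f(x)\le u_{m_-}(x)=m_-+\int_{m_-}^{m_+}h_{U_m}(x)\,dm.$$

By (8), $\operatorname{avg}f(k(S),v(S))\le u_{m_-}(0,0)$, which is the right-hand side of (2).

**(iii)** Consider an urn with $p$ black balls worth $-b$ and $q$ white balls worth $a$. Let $G(p,q,s)\ge0$ be the optimal expected value of the larger of $s$ and the accumulated gain. Then

$$u_m(k,v)-f(k,v)=G\big(N-k,\ D-v,\ m-f(k,v)\big).\tag{9}$$

Clearly $G$ is nondecreasing in $s$. It is nondecreasing in $q$: a player with an additional white ball can mark one white ball at random, ignore it, and follow the rule for the smaller urn. It is nonincreasing in $p$: a player with one black ball fewer can insert an imaginary one at a uniformly random position and follow the rule for the larger urn. In both cases the true gain is at least the simulated gain, and independent randomization cannot improve on the best deterministic rule.

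Decreasing $k$ or increasing $v$ therefore cannot increase (9). Its zero set $U_m$ is monotone. □

### 5.4 Derivation of Proposition 3

Start the urn at $(k,v)$ with $k\le c$, and let $J$ be the total white count when the black count reaches $c+1$. Each remaining white ball is equally likely to fall in any of the $N-k+1$ gaps formed by the remaining black balls. Hence

$$\mathbb E_{(k,v)}J=v+(D-v)\frac{c+1-k}{N-k+1}\ge v+\frac{D-v}n,$$

with equality if $k=c$. Since $y$ is affine and increasing,

$$\mathbb E_{(k,v)}y(J)\ge v/D,\quad\text{with equality if }k=c.\tag{10}$$

Define $\psi(k,v)=\max\{y(v),\rho\}$ for $k\le c$, and $\psi(k,v)=\rho$ for $k>c$. This function is monotone. For $k>c$, the function $u$ of Proposition 1 equals $\rho$. For $k\le c$, (10) gives

$$u(k,v)=\mathbb E_{(k,v)}\max\{y(J),\rho\}\ge v/D.$$

So $u$ dominates the cost in (4), and Proposition 1 proves "$\le$".

For equality, let $j_0$ be the least integer in $\{0,\dots,D\}$ with $y(j_0)\ge\rho$. It exists because $y(D)=1$. Stop as soon as $k=c$ and $v\ge j_0$, or as soon as $k=c+1$. The first alternative occurs exactly when $J\ge j_0$. By the Markov property and the equality in (10), the expected cost is

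$$\mathbb E[y(J)1(J\ge j_0)]+\rho\,\mathbb P\{J<j_0\}=\mathbb E\max\{y(J),\rho\}.$$

Proposition 2(i) turns this rule into a procedure. If the same stopping criterion is applied to all binary words, no word in $\mathcal W$ has more than $c+1$ ones, which bounds the complexity. For $\rho=0$ this is Example 2.

Finally, $\mathbb EJ/D=(c+1)/(N+1)$ gives $\mathbb Ey(J)=c/(N+1)$. Taking $\rho=0$ in (4) and using $y_+=y+(-y)_+$ yields (3). □

### 5.5 Derivation of Proposition 4

**(i)** We have $(1-nJ/D)_+\le1-J/D$, with equality if $D=1$, and $\mathbb E(1-J/D)=(N-c)/(N+1)$. This proves the first claim.

If $Q\le2N-c+1$, then $D\le n$ and only $J=0$ contributes to (3). The formula follows from

$$\mathbb P\{J=0\}=\binom N{c+1}\Big/\binom Q{c+1},\qquad\frac1{N-c}\binom N{c+1}=\frac1{N+1}\binom{N+1}{c+1}.$$

**(ii)** As $Q\to\infty$, $J/D$ converges in distribution to the $(c+1)$-th smallest of $N$ independent uniform points in $[0,1]$. Its density is $(N-c)\binom Nct^c(1-t)^{n-2}$. Thus

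$$\Pi_\infty(N,c)=\binom Nc\int_0^{1/n}(1-nt)t^c(1-t)^{n-2}dt.$$

Substituting $z=nt$ and using $(N+1)\binom Nc/n=\binom{n+c}c=n^c\Lambda/c!$ gives (5).

For $z\in[0,1]$ we have $e^{-1}\le(1-z/n)^{n-2}\le1$. Also,

$$\int_0^1(1-z)z^cdz=\frac1{(c+1)(c+2)},\qquad\Lambda\le\prod_{i=1}^c\Big(1+\frac i2\Big)=\frac{(c+2)!}{2^{c+1}},$$

because $n\ge2$. This proves (6), and both upper estimates are exact for $n=2$.

**(iii)** The limit follows by dominated convergence. The number $(c+2)!\,\gamma_c$ is the mean of $e^{-z}$ under the Beta$(c+1,2)$ distribution, which concentrates at $z=1$ as $c\to\infty$. □

### 5.6 Derivation of Proposition 5

The exact statement is Proposition 2 with $a=1/D$ and $b=1/(N+1)$. For the limit we use two published results.

- For the standard Brownian bridge $W$ on $[0,1]$, $\sup_\tau\mathbb EW(\tau)=(1-\alpha^2)\sqrt{\pi/2}$ (Shepp 1969; see also Ekström and Wanntorp 2009).
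- Consider finite lists of numbers with sum $0$, sum of squares $1$, and largest absolute value tending to $0$. The partial-sum process of a uniformly random permutation converges weakly to $W$ (Billingsley 1968, Theorem 24.1).

Put $\eta=\sqrt{1/N+1/D}$. Replacing $b$ by $1/N$ changes the value by at most $1/(N+1)=o(\eta)$. Let $W_Q(t)$ be $(v/D-k/N)/\eta$ after $\lfloor Qt\rfloor$ draws. By the second result, $W_Q$ converges weakly to $W$. It remains to prove that the stopping values converge.

The sequence $W_Q(i/Q)/(Q-i)$, $i<Q$, is a martingale, and $\mathbb EW_Q(t)^2\le1$. Doob's inequality on the first half of the draws, and time reversal on the second, give $\mathbb E\sup_tW_Q(t)^2\le32$.

Restrict stopping to the times $0,1/K,\dots,1$. Delaying a rule to the next such time loses at most the expected modulus of continuity of $W_Q$ at scale $1/K$. By weak convergence and the moment bound, this converges to the corresponding quantity for $W$, which tends to $0$ as $K\to\infty$. The same estimate applies to stopping $W$. It therefore suffices to treat a fixed grid.

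At each grid time, the value of $W_Q$ determines the state. Suppose that $W_Q(l/K)=z_Q\to z$, with $l<K$. The color counts differ from their means by $|z_Q|/\eta=o(\min\{N,D\})$. The remaining black and white counts are thus asymptotic to $(1-l/K)N$ and $(1-l/K)D$. Applying the second result to the remaining increments, centered and rescaled, shows that the conditional law of $W_Q((l+1)/K)$ converges to that of $W((l+1)/K)$ given $W(l/K)=z$.

Each later grid value has conditional second moment at most $z_Q^2+1$. In particular, the value functions on the grid are bounded in absolute value by $(K+1)(|z_Q|+1)$. These bounds give the uniform integrability needed to pass to the limit in backward induction. At every grid time, the value at $z_Q$ therefore converges to the bridge's value at $z$ whenever $z_Q\to z$. Taking $l=0$ concludes the derivation. □

### 5.7 Derivation of Proposition 6

A *pattern* is the set of binary words with prescribed values at certain positions. Its *weight* is the number of prescribed ones. Iterating a small partition into patterns is a known device in query complexity, see Kothari et al. (2015).

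We first show that, if $L$ is a power of 3, the words of length $L$ other than $11\cdots1$ can be partitioned into patterns of weight at most $(L-1)/2$. For $L=1$, use the pattern $0$.

For length $3L$, form three groups of $L$ positions and call a group *full* if it contains only ones. Unless all groups are full, exactly one of four cases holds: no group is full, or, for one of the three values of $i$ modulo 3, group $i$ is full and group $i+1$ is not. Partition each condition "not full" by induction. The resulting weights are at most

$$\max\{3(L-1)/2,\ L+(L-1)/2\}=(3L-1)/2.$$

Now take $L=2c+1$, $a=5/4$ and $N>aL$. For $Q>N$, choose $L$ disjoint blocks of $\lfloor aQ/N\rfloor$ members. Associate with each subset the word of length $L$ that records which blocks it meets. Missing a block is a pattern of weight 0 on $[Q]$. Meeting it is a disjoint union of patterns of weight 1, according to the first member of the block that is present.

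The subsets that miss some block are thus partitioned into patterns of weight at most $c$. The other subsets are partitioned into patterns of weight $L$. Split each pattern of weight below $c$ by prescribing free positions one at a time, until each piece has weight $c$ or has no free position. Every subset of size $N$ or $N+1$ now lies in a pattern of weight exactly $c$ or $L$.

Let $P(S)$ be the largest set in the pattern of $S$. This rule is consistent, because all sets between $S$ and $P(S)$ lie in the same pattern. Distinct patterns give distinct models, so $k(S)$ is the weight of the pattern of $S$.

Let $\beta_i$ be the fraction of $i$-subsets that meet every block. Choose a sample $S$ and a further member $x$ uniformly. The model is accepted and covers $x$ exactly when $S\cup\{x\}$ lies in a pattern of weight $c$ and $x$ is not one of its prescribed ones. Therefore

$$1-R_c(P)=(1-\beta_N)-(1-\beta_{N+1})\Big(1-\frac c{N+1}\Big),$$

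and the quantity in Proposition 6 equals $(N+1)(\beta_{N+1}-\beta_N)-c\beta_{N+1}$.

By inclusion and exclusion,

$$\lim_{Q\to\infty}\beta_i=\sum_{l=0}^L(-1)^l\binom Ll\Big(1-\frac{la}N\Big)^i.$$

Letting $N\to\infty$, the iterated limit is

$$(1-e^{-a})^{2c+1}\Big[(2c+1)\frac a{e^a-1}-c\Big].$$

For $a=5/4$ we have $a/(e^a-1)>1/2$ and $1-e^{-a}>2^{-1/2}$. The limit therefore exceeds $2^{-c-3/2}>2^{-c}/3$. □

## References

Alon, N., & Kalai, G. (1985). A simple proof of the upper bound theorem. *European Journal of Combinatorics, 6*, 211–214.

Billingsley, P. (1968). *Convergence of probability measures*. Wiley.

Calafiore, G. C. (2026). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Calafiore, G. C., & Campi, M. C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming, 102*, 25–46.

Campi, M. C. (2023). Inductive knowledge under dominance. *Synthese, 201*, 184.

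Campi, M. C., & Garatti, S. (2018). Wait-and-judge scenario optimization. *Mathematical Programming, 167*, 155–189.

Campi, M. C., & Garatti, S. (2023). Compression, generalization and learning. *Journal of Machine Learning Research, 24*. arXiv:2301.12767.

Ekström, E., & Wanntorp, H. (2009). Optimal stopping of a Brownian bridge. *Journal of Applied Probability, 46*, 170–180.

El Karoui, N., & Föllmer, H. (2005). A non-linear Riesz representation in probabilistic potential theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 41*, 269–283.

Garatti, S., & Campi, M. C. (2026). Learning by compression: Risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442.

Gärtner, B., Matoušek, J., Rüst, L., & Škovroň, P. (2008). Violator spaces: Structure and algorithms. *Discrete Applied Mathematics, 156*, 2124–2141.

Hanneke, S., & Kontorovich, A. (2021). Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Proceedings of the 32nd International Conference on Algorithmic Learning Theory*.

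Kalai, G. (1984). Intersection patterns of convex sets. *Israel Journal of Mathematics, 48*, 161–174.

Kothari, R., Racicot-Desloges, D., & Santha, M. (2015). Separating decision tree complexity from subcube partition complexity. arXiv:1504.01339.

Matoušek, J., & Škovroň, P. (2007). Removing degeneracy may require a large dimension increase. *Theory of Computing, 3*, 159–177.

Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. *Annals of Mathematical Statistics, 40*, 993–1010.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B, 42*, 143–149.
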